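# Certifying Sparse Singular Values: A Spectral Algorithm with the Full Tradeoff among Samples, Accuracy and Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Many guarantees in robust statistics and compressed sensing rest on the fact that no small set of rows of a Gaussian matrix has a large operator norm. We study how well this fact can be certified within a given running time. For an $n\times d$ Gaussian matrix, a row fraction $\eta$ and a level $\ell$, we give a deterministic algorithm that runs in time $n^{O(\ell)}$. Up to logarithmic factors, it certifies that the normalized squared sparse singular value is at most
$$\frac dn+\inf_{k\ge1}\ \eta^{1-1/k}\Big(1+\frac{d^k}{n\ell^{k-1}}\Big)^{1/(2k)}.$$
We prove a matching lower bound against polynomials of degree $\ell$. For $n\gtrsim d\log n$, the algorithm certifies that a random $d$-dimensional subspace of $\mathbb R^n$ has distortion $O\big((1+d^2/(n\ell))^{1/4}\big)$, again with a matching low-degree bound. This gives the three-way tradeoff posed as an open problem by Diakonikolas, Hopkins, Pensia and Tiegel. Finally, we show that $O(d\log n+\eta^2d^2/\ell)$ samples and time $n^{O(\ell)}$ suffice for robust Gaussian covariance estimation in relative spectral norm.

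## 1 Introduction

An estimator that tolerates outliers must be able to rule out that a few observations dominate the sample in some direction. For a data matrix $G\in\mathbb R^{n\times d}$ with rows $g_1,\dots,g_n$ and an integer $s=\eta n\in[n]$, the relevant quantity is
$$\mathsf S(G)=\max_{|T|=s}\ \max_{\|v\|_2=1}\ \frac1n\sum_{i\in T}\langle g_i,v\rangle^2. \tag{1.1}$$
This is the square of the $\eta$-sparse singular value of $G/\sqrt n$. For Gaussian $G$ it has order $\eta\log(e/\eta)+d/n$, but no efficient way of computing it is known.

A *certification algorithm* outputs a number $U(G)$ such that $U(G)\ge\mathsf S(G)$ for **every** matrix $G$. Its quality is the size of $U(G)$ on a typical Gaussian input. A closely related task is to certify an upper bound on the distortion of the column space,
$$\Delta(G)=\max_{z\in\operatorname{col}(G)\setminus\{0\}}\frac{\sqrt n\,\|z\|_2}{\|z\|_1}.$$
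This paper analyzes how the certifiable values of $\mathsf S$ and $\Delta$ depend on $n$, $d$, $\eta$ and the running time.

### 1.1 Literature review

**Polynomial-time certificates.** The fourth-moment certificate of Barak et al. [2] shows that $\mathsf S$ is small when $n\gg\eta d^2$. Pairwise inner products suffice when $\eta\ll d^{-1/2}$. Low-degree lower bounds [4, 18] place the barrier at $n\approx\eta^2d^2$.

The closest work to ours is by Diakonikolas, Hopkins, Pensia and Tiegel [5]. For each $\varepsilon>0$ they certify roughly
$$\mathsf S\lesssim\sqrt\eta+d^{\varepsilon}(\eta^2d^2/n)^{1/4}$$
in time $n^{O(1/\varepsilon)}$. In quasi-polynomial time they come within logarithmic factors of the barrier. They deduce a distortion certificate $\tilde O(d^{1/2+\varepsilon}/n^{1/4})$ and new robust estimators of covariances and means. For worst-case approximation of the related $2\to q$ norms, see [13].

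**Subexponential-time certificates.** Guruswami, Hsieh and Raghavendra [10] certify constant distortion in time $\exp(\tilde O(d^2/n))$. Search over small sets of rows gives a tradeoff for the restricted isometry property [15], whose average-case complexity is analyzed in [8]. Tradeoffs for tensor PCA are obtained from Kikuchi and bosonic matrices [12, 16, 21].

### 1.2 Motivation and inspiration

The results of [5] vary the distortion at polynomial running time, and those of [10] vary the running time at constant distortion. Section 1.2.2 of [5] poses the full tradeoff among dimension, distortion and running time as an open problem. Section 1.1 of that paper also raises the question of whether its certified value is the best possible. We therefore ask:

> *What distortion can be certified in time $n^{O(\ell)}$? What is the smallest certifiable value of $\mathsf S$? Can a fixed polynomial running time reach the barrier $n\asymp\eta^2d^2$?*

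Several earlier techniques enter our answer. Separating the diagonal and off-diagonal terms after a Cauchy–Schwarz step appears in [9]. Lifting a vector to a high tensor power underlies [12, 21]. Our norm estimate combines an operator Cauchy–Schwarz argument of the kind used in [3, 11] with a comparison to a smaller Gaussian matrix, as in [1]. The lower bounds use moment-matching hidden-direction distributions [7] and a formula from [18].

### 1.3 Main contributions

- **The three-way tradeoff.** For $n\gtrsim d\log n$, level $\ell\asymp1+d^2/(n\Delta^4)$ suffices to certify distortion $O(\Delta)$. The low-degree lower bound matches this up to constants. At $\ell=1$ we remove both the factor $d^\varepsilon$ and the logarithms from the bound of [5].
- **The optimal certified value.** We determine the certifiable value of $\mathsf S$ up to logarithmic factors, where optimality refers to low-degree polynomials. Even in polynomial time, it can be polynomially smaller than the earlier bounds.
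- **Robust covariance estimation.** We obtain a time–sample tradeoff under adversarial contamination, with a matching low-degree bound.

**Table 1.** Summary of results. The last column uses time $n^{O(\ell)}$. The first three rows assume $n\gtrsim d\log n$, and the first and third assume that $\eta$ is below a small constant.

| Task | Earlier guarantee | This paper |
|---|---|---|
| Certify $\mathsf S\le0.1$ | $n=\tilde O(\eta^2d^{2+\varepsilon})$, time $n^{O(1/\varepsilon)}$ [5] | $n\gtrsim\eta^2d^2/\ell$ (Theorem 1) |
| Certify distortion | $\tilde O(d^{1/2+\varepsilon}/n^{1/4})$ in polynomial time [5]; $O(1)$ in time $e^{\tilde O(d^2/n)}$ [10] | $O\big((1+d^2/(n\ell))^{1/4}\big)$ (Corollary 1) |
| Robust covariance, error $0.1$ | $n=\tilde O(\eta^2d^{2+2\varepsilon}+d^{1+\varepsilon})$, time $n^{O(1/\varepsilon)}$ [5] | $n\gtrsim\eta^2d^2/\ell$ (Theorem 5) |
| Value of $\mathsf S$ | roughly $\sqrt\eta+d^\varepsilon(\eta^2d^2/n)^{1/4}$ [5] | $\tilde O(d/n+\theta)$, see (3.1) (Theorem 2) |

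The main difficulty is that our certificate is a matrix of dimension $n^{O(\ell)}$ with dependent blocks. Generic matrix concentration multiplies the bound by a power of the log-dimension, which cancels the gain from raising $\ell$. Lemma 1 gives a bound in which the log-dimension enters only additively.

### 1.4 Organization of the paper

Section 2 describes the algorithm. Section 3 states the upper and lower bounds. Section 4 treats robust covariance estimation and the remaining limitations. All proofs are in the appendix.

**Notation.** The letters $c,C$ denote positive absolute constants. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. For vectors $\|\cdot\|$ is the Euclidean norm, and for matrices it is the operator norm. Running times are in the usual real-number model, in which eigenvalue problems and semidefinite programs take polynomial time.

## 2 Two-stage Certification Algorithm

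Fix an order $k\ge2$ and a level $\ell\ge1$, and put $q=k-1$. We first describe the algorithm when $d\ge k$ is prime.

The idea is to split the columns into $k$ blocks. If $\langle g_i,v\rangle$ is large, then each block typically carries a share of it. We use $q$ of the blocks to select rows, and certify that the remaining block has small norm on every set of rows selected in this way.

### 2.1 The first stage: a spectral statistic

**Column splitting.** Identify $[d]$ with $\mathbb F_d$. Fix disjoint sets $I_0,\dots,I_q\subset\mathbb F_d$, each of size $b=\lfloor d/k\rfloor$. For each of the $d(d-1)$ affine bijections $\pi$ of $\mathbb F_d$, let $B_r=\pi(I_r)$. Let $g_i^r$ agree with $g_i$ on $B_r$ and vanish elsewhere. We regard vectors in $\mathbb R^d$ as vectors in $\mathbb R^{2d}$ by appending zeros. The extra coordinates are needed only for Section 4.1.

**Lifting.** Let $\mathcal F$ be the space of real polynomials of degree at most $\ell+1$ in $x=(x_1,\dots,x_{2d})$, with the Fischer inner product
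$$\langle x^\alpha,x^{\alpha'}\rangle=\alpha!\,\mathbf 1(\alpha=\alpha').$$
This inner product is invariant under orthogonal changes of variables. Under it, multiplication by $\langle g,x\rangle$ is adjoint to the directional derivative $\partial_g$. Let $\Pi(g)$ be the orthogonal projection of $\mathcal F$ onto the multiples of $\langle g,x\rangle$, and set
$$\Pi_i=\Pi(g_i^1)\otimes\cdots\otimes\Pi(g_i^q).$$

**Norm computation.** Form the symmetric block matrices $H_\pi$ and record their largest norm:
$$H_\pi=\Big(\mathbf 1(i\ne j)\,\langle g_i^0,g_j^0\rangle\,\Pi_i\Pi_j\Big)_{i,j\in[n]},\qquad \lambda_\ell=\max_\pi\|H_\pi\|. \tag{2.1}$$

### 2.2 The second stage: a thresholded bound

Compute
$$R=\max_i\|g_i\|^2,\qquad K=\max_{a\in[d]}\ \max_{|T|=s}\ \sum_{i\in T}g_{ia}^2.$$
The second quantity only requires sorting each column. For a threshold $\tau>0$, define
$$U_\ell=\frac{32k^2}{n}\Big\{s\tau^2+K+R+\lambda_\ell\Big(1+\frac{2R}{\ell\tau^2}\Big)^{q}\Big\}. \tag{2.2}$$
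The first two terms cover rows whose projection on the test direction is small. The last two cover the other rows.

> **Algorithm 1.** Input: $G,s,k,\ell,\tau$.
> 1. For each level $j=1,\dots,\ell$, compute $\lambda_j$ by (2.1).
> 2. Compute $R$, $K$ and $U_1,\dots,U_\ell$ by (2.2).
> 3. Output $U=\min\{sR/n,\,U_1,\dots,U_\ell\}$.

If $d$ is not prime, choose a prime $d'\in(d/2,d]$. Run Algorithm 1 on the first $d'$ columns and on the last $d'$ columns, and add the two outputs.

## 3 Theoretical Guarantees

**Assumption 1 (Gaussian design).** The entries of $G$ are independent $\mathcal N(0,1)$ variables.

**Assumption 2 (Dimensions).** We have $\ell\log n\le d\le n$, and $n$ exceeds an absolute constant.

The restriction on $\ell$ is harmless. If $\ell\log n>d$, a net of the sphere approximates $\mathsf S$ within a constant factor in time $e^{O(d)}n^{O(1)}\le n^{O(\ell)}$.

For integers $k\ge1$ define
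$$\theta_k=\eta^{1-1/k}\Big(1+\frac{d^k}{n\ell^{k-1}}\Big)^{1/(2k)},\qquad \theta_\infty=\lim_{k\to\infty}\theta_k=\eta\sqrt{d/\ell},\qquad \theta=\inf_k\theta_k. \tag{3.1}$$
Also put
$$\omega_k=1+\frac{d^{k-1}\log n}{n\ell^{k-2}}.$$
In particular, $\omega_2=1+(d\log n)/n$. The following estimate is the basis of our upper bounds.

**Proposition 1 (Norm of the lifted matrix).** Let $d$ be prime with $2\le k\le d\le2n$, let $\ell\ge1$, and suppose Assumption 1 holds. With probability at least $1-n^{-2}$,
$$\lambda_\ell\lesssim m_\ell+\sqrt{m_\ell d},\qquad\text{where } m_\ell=n(4k\ell/d)^{k-1}+k\ell\log n.$$

### 3.1 Property of the certificate of order $k$

**Theorem 1 (Certificate of order $k$).** Suppose Assumption 2 holds and $2\le k\le d/2$. Run Algorithm 1 with $\tau^2=160k^2\omega_k^{1/k}\theta_k/\eta$, evaluated at the prime dimension in use. The running time is $n^{O(1)}(9d/\ell)^{O(k\ell)}$, and $U\ge\mathsf S(G)$ for every $G$. Under Assumption 1, with probability $1-O(n^{-2})$,
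$$U\le Ck^4\Big(\frac dn+\omega_k^{1/k}\theta_k\Big).$$

For $k=2$ and $n\ge d\log n$, this reads
$$U\lesssim \frac dn+\sqrt\eta+\Big(\frac{\eta^2d^2}{n\ell}\Big)^{1/4},$$
with no logarithmic factor. Thus $\ell=1$ reaches the barrier $n\asymp\eta^2d^2$. Any constant-factor saving in this sample requirement still takes only polynomial time.

**Corollary 1 (Dimension, distortion and time).** Suppose Assumptions 1 and 2 hold and $n\ge Cd$. A deterministic algorithm running in time $n^{O(\ell)}$ certifies, with probability $1-O(n^{-2})$, that
$$\Delta(G)\le C\Big(1+\frac{d\log n}{n}\Big)^{1/2}\Big(1+\frac{d^2}{n\ell}\Big)^{1/4}.$$

### 3.2 Property of the combined certificate

**Theorem 2 (All parameter ranges).** Under Assumption 2, there is a deterministic certification algorithm with running time $n^{C\ell}$ such that, under Assumption 1 and with probability at least $1-1/n$,
$$U\le C(\log n)^5\Big(\frac dn+\theta\Big).$$

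**Remark 1 (A polynomial gain in polynomial time).** Take $\ell=1$, $n=d^{5/2}$ and $\eta=1/d$. The bound of [5] and the pairwise inner-product bound both give $d^{-1/2}$, up to logarithms. Theorem 1 with $k=3$ gives $O(d^{-7/12})$. Theorem 3 below shows that this exponent is optimal for low-degree polynomials.

### 3.3 Low-degree lower bounds

Let $\mathbf Q$ be the law of $G$ under Assumption 1. For another law $\mathbf P$, define
$$\operatorname{Adv}_\ell(\mathbf P)=\sup\{\mathbf E_{\mathbf P}f:\ \deg f\le\ell,\ \mathbf E_{\mathbf Q}f^2=1\}.$$
If $\operatorname{Adv}_\ell^2\le1+\epsilon$, then the two means of any polynomial of degree $\ell$ differ by at most $\sqrt\epsilon$ times its standard deviation under $\mathbf Q$. Degree $\ell$ is the standard proxy for running time $\exp(\tilde\Theta(\ell))$ [17]. If $\mathsf S$ is large under $\mathbf P$, any algorithm that certifies a smaller value under $\mathbf Q$ distinguishes the two laws.

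For a law $\mu$ on $\mathbb R$, define $\mathbf P_\mu$ as follows. Draw a uniform unit vector $u\in\mathbb R^d$. Given $u$, the rows are independent. Each has law $\mu$ along $u$ and an independent standard Gaussian component in $u^\perp$.

**Theorem 3 (Lower bound for the value).** Under Assumption 2, for every $\gamma\in(0,c]$ there is a law $\mu$ such that
$$\operatorname{Adv}_\ell(\mathbf P_\mu)^2\le1+C\gamma^4,\qquad \mathbf P_\mu\{\mathsf S\ge\gamma\theta/2\}\ge1-e^{-s/16}.$$

The term $d/n$ is also necessary, since $\mathsf S\ge\|g_1\|^2/n$. Hence Theorems 2 and 3 match up to logarithmic factors.

**Theorem 4 (Lower bound for the tradeoff).** Suppose Assumption 2 holds. Let $a\in[0,1)$ and $\rho\in(0,1)$, and let
$$\mu=(1-\rho)\mathcal N(0,a)+\rho\,\mathcal N(0,a'),$$
where $a'$ is chosen so that $\mu$ has variance one. If $\gamma:=n\ell/(\rho^2d^2)\le c$, then $\operatorname{Adv}_\ell(\mathbf P_\mu)^2\le1+C\gamma$.

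Take $a=0$. With probability at least $1-2e^{-\rho n/3}$, the vector $Gu$ has between $1$ and $2\rho n$ nonzero entries. In that case
$$\Delta(G)\ge(2\rho)^{-1/2}\asymp\Big(\frac{\gamma d^2}{n\ell}\Big)^{1/4}.$$
This matches Corollary 1 up to a constant factor when $n\ge d\log n$. The instance is the Bernoulli–Gaussian model of [18].

## 4 Discussion

### 4.1 Extension to robust covariance estimation

Let $\Sigma\succ0$ be unknown. An adversary inspects $\Sigma^{1/2}g_1,\dots,\Sigma^{1/2}g_n$ and replaces at most $s=\eta n$ of these points. We observe the resulting sample $X_1,\dots,X_n$.

**Theorem 5 (Robust covariance estimation).** Suppose Assumptions 1 and 2 hold and
$$\delta:=\sqrt{d/n}+\omega_2^{1/2}\theta_2\le c.$$
An algorithm running in time $n^{O(\ell)}$ outputs $\widehat\Sigma$ such that, with probability $1-O(n^{-2})$,
$$\|\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2}-I\|\le C\delta.$$
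In particular, the error is at most $0.1$ when $\eta\le c$ and $n\ge C(d\log n+\eta^2d^2/\ell)$.

For the converse, apply Theorem 4 with $a=1/2$ and $\rho=\eta/2$. With probability at least $1-e^{-s/6}$, the sample is an $\eta$-corruption of a sample from $\mathcal N(0,I-uu^\top/2)$. An estimator with error $0.1$ distinguishes it from a sample from $\mathcal N(0,I)$. Polynomials of degree $\ell$ fail to do so when $n\le c\eta^2d^2/\ell$.

### 4.2 Limitations and future directions

Our lower bounds are unconditional statements about low-degree polynomials. They are only evidence about general algorithms, and the low-degree method is known to mispredict some problems [14]. Theorem 2 leaves a logarithmic gap, as does Corollary 1 when $n<d\log n$. We treat Gaussian designs, whereas [5] also covers sub-Gaussian ones. Finally, Theorem 5 uses only the order $k=2$, and it would be interesting to derive estimators from the higher orders.

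## References

1. A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.
2. B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.
3. A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.*, 2001.
4. H. Chen and T. d'Orsi. On the well-spread property and its relation to linear regression. *COLT*, 2022.
5. I. Diakonikolas, S. B. Hopkins, A. Pensia and S. Tiegel. SoS certificates for sparse singular values and their applications: robust statistics, subspace distortion, and more. arXiv:2412.21203, 2024.
6. I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.
7. I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
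8. Y. Ding, D. Kunisky, A. S. Wein and A. S. Bandeira. The average-case time complexity of certifying the restricted isometry property. *IEEE Trans. Inf. Theory*, 2021.
9. R. Ge and T. Ma. Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. *RANDOM*, 2015.
10. V. Guruswami, J.-T. Hsieh and P. Raghavendra. Certifying Euclidean sections and finding planted sparse vectors beyond the $\sqrt n$ dimension threshold. *FOCS*, 2024.
11. U. Haagerup and S. Thorbjørnsen. Random matrices and K-theory for exact C\*-algebras. *Doc. Math.*, 1999.
12. M. B. Hastings. Classical and quantum algorithms for tensor principal component analysis. *Quantum*, 2020.
13. S. B. Hopkins and S. Tiegel. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303, 2026.
14. H. Jia and A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.
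15. P. Koiran and A. Zouzias. Hidden cliques and the certification of the restricted isometry property. *IEEE Trans. Inf. Theory*, 2014.
16. P. K. Kothari and J. Xu. Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. Preprint, 2025.
17. D. Kunisky, A. S. Wein and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
18. C. Mao and A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.
19. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
20. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
21. A. S. Wein, A. El Alaoui and C. Moore. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.

# Appendix

We use the following standard facts.

- **(F1)** For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+u$ of $\sqrt a$, with probability at least $1-2e^{-u^2/2}$ [20]. Hence its operator norm has $L^p$ norm $O(\sqrt a+\sqrt b+\sqrt p)$.
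- **(F2)** $\mathbf P(\chi^2_a>2a+3u)\le e^{-u}$ and $\mathbf P(\chi_a^2<a/2)\le e^{-a/16}$.
- **(F3)** If $P_i$ are independent random orthogonal projections on $\mathbb R^N$ and $m\ge e^2\|\sum_i\mathbf EP_i\|$, then $\mathbf P(\|\sum_iP_i\|\ge m)\le Ne^{-m}$. This is the matrix Chernoff inequality [19].
- **(F4)** A polynomial $f$ of degree $j$ satisfies $\|f\|_{L^4}\le3^{j/2}\|f\|_{L^2}$ under the Gaussian measure. By Hölder's inequality, $\|f\|_{L^2}\le3^j\|f\|_{L^1}$.

## A Proof of Proposition 1

### A.1 A comparison lemma

**Lemma 1.** Let $P_1,\dots,P_n$ be fixed orthogonal projections on $\mathbb R^N$. Let $m$ be a positive integer with $m\ge\|\sum_iP_i\|$ and $m\ge\log N$. Let $\xi_1,\dots,\xi_n$ be independent $\mathcal N(0,I_b)$ vectors, and put
$$H=\big(\mathbf 1(i\neq j)\langle\xi_i,\xi_j\rangle P_iP_j\big)_{i,j}.$$
Then $\|H\|\le C(m+\sqrt{mb})$ with probability at least $1-e^{-2m}$.

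*Proof.* **Step 1 (Decoupling).** For $I\subset[n]$, let $H_I$ retain only the blocks with $i\in I$ and $j\in J:=[n]\setminus I$. For a uniformly random $I$ we have $H=4\,\mathbf E_IH_I$. By Minkowski's and Markov's inequalities, it suffices to show for each fixed $I$ that
$$(\mathbf E\|H_I\|^{2m})^{1/(2m)}\lesssim m+\sqrt{mb}. \tag{A.1}$$

**Step 2 (Wick expansion).** Since $P_i^2=P_i$,
$$\operatorname{tr}(H_IH_I^\top)^m=\sum_{i_1,\dots,i_{2m}}\ \prod_{t=1}^{2m}\langle\xi_{i_t},\xi_{i_{t+1}}\rangle\ \operatorname{tr}(P_{i_1}\cdots P_{i_{2m}}).$$
Positions are cyclic, with $i_t\in I$ for odd $t$ and $i_t\in J$ for even $t$. The scalar product equals
$$\sum_{a_1,\dots,a_{2m}\in[b]}\ \prod_{t}\xi_{i_t,a_{t-1}}\,\xi_{i_t,a_t},$$
so each position carries two Gaussian factors.

By Wick's formula, its expectation is a sum over the pairings $\sigma$ of these $4m$ factors. Join two positions if $\sigma$ pairs a factor of one with a factor of the other, and call the connected components the *classes* of $\sigma$. The pairing $\sigma$ contributes
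$$w(\sigma)\,\mathbf 1(t\mapsto i_t\text{ is constant on every class}),$$
where $w(\sigma)\ge0$ counts the compatible choices of $(a_t)$ and depends only on $\sigma$ and $b$.

Because $I\cap J=\emptyset$, only pairings whose classes each contain positions of a single parity contribute. Summing over these pairings,
$$\mathbf E\operatorname{tr}(H_IH_I^\top)^m=\sum_\sigma w(\sigma)\operatorname{tr}Z_\sigma,\qquad Z_\sigma=\sum P_{i_1}\cdots P_{i_{2m}}. \tag{A.2}$$
The last sum assigns one index to each class, from $I$ or $J$ according to its parity. Different classes may receive the same index.

**Step 3 (A factor $m$ for each class).** We claim that $\|Z_\sigma\|\le m^{h(\sigma)}$, where $h(\sigma)$ is the number of classes.

Give each class an auxiliary space with orthonormal basis $e_0,e_1,\dots,e_n$. For each position $t$, define an operator on the tensor product of $\mathbb R^N$ with the space of the class of $t$:
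$$W_t=\begin{cases}\sum_iP_i\otimes e_0e_0^\top,&t\text{ is the only position of its class},\\ \sum_iP_i\otimes e_0e_i^\top,&t\text{ is the first of several},\\ \sum_iP_i\otimes e_ie_0^\top,&t\text{ is the last of several},\\ \sum_iP_i\otimes e_ie_i^\top,&\text{otherwise}.\end{cases}$$
Here $i$ ranges over $I$ or $J$ according to the parity of $t$. Let $W_t$ act as the identity on the other auxiliary spaces.

The matrix units force equal indices within each class. Therefore
$$W_1\cdots W_{2m}=Z_\sigma\otimes(e_0e_0^\top)^{\otimes h(\sigma)}.$$
The four types of operator have norms at most $m$, $\sqrt m$, $\sqrt m$ and $1$, respectively. For example, the second type satisfies $W_tW_t^\top=(\sum_iP_i)\otimes e_0e_0^\top$. Multiplying these norms proves the claim.

**Step 4 (Comparison).** By Step 3, the expectation in (A.2) is at most $N\sum_\sigma w(\sigma)m^{h(\sigma)}$. Now apply the identity (A.2) with $N=1$, $P_i=1$ and $|I|=|J|=m$. It gives
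$$\sum_\sigma w(\sigma)m^{h(\sigma)}=\mathbf E\operatorname{tr}(YY^\top)^m,\qquad Y=\Xi_1\Xi_2^\top,$$
where $\Xi_1,\Xi_2$ are independent $m\times b$ standard Gaussian matrices. Hence
$$\mathbf E\|H_I\|^{2m}\le Nm\,\mathbf E\|Y\|^{2m}.$$

Let the columns of $V$ form an orthonormal basis of the row space of $\Xi_2$. Then $\|Y\|\le\|\Xi_1V\|\,\|\Xi_2\|$. Given $\Xi_2$, the matrix $\Xi_1V$ is standard Gaussian with $m$ rows and at most $m$ columns. By (F1),
$$(\mathbf E\|Y\|^{2m})^{1/(2m)}\lesssim\sqrt m\,(\sqrt m+\sqrt b).$$
Since $(Nm)^{1/(2m)}\le e$, this proves (A.1). ∎

### A.2 The sum of the projections

For a unit vector $e$, consider the operator $\mathcal N_e=\langle e,x\rangle\partial_e$ on $\mathcal F$. Rotate the variables so that $e$ is the first coordinate vector. Then $\mathcal N_e$ and $\Pi(e)$ are diagonal in the monomial basis, with eigenvalues $\alpha_1$ and $\mathbf 1(\alpha_1\ge1)$. Hence $\Pi(e)\preceq\mathcal N_e$.

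Fix $\pi$. The direction of $g_i^r$ is uniform on the unit sphere of $\mathbb R^{B_r}$, and $b\ge d/(2k)$. Therefore
$$\mathbf E\,\Pi(g_i^r)\preceq\frac1b\sum_{a\in B_r}x_a\partial_a\preceq\frac{\ell+1}{b}I\preceq\frac{4k\ell}{d}I.$$
The column blocks are independent, so $\mathbf E\,\Pi_i\preceq(4k\ell/d)^qI$. Moreover, $N=(\dim\mathcal F)^q\le(2d+1)^{q(\ell+1)}$ satisfies $\log N\lesssim k\ell\log n$.

Take $m=\lceil Cm_\ell\rceil$ with $C$ large. By (F3), $\|\sum_i\Pi_i\|\le m$ except with probability $Ne^{-m}$. The vectors $g_i^0$ are independent of all the $\Pi_i$, so Lemma 1 applies conditionally on the projections. A union bound over the at most $4n^2$ maps $\pi$ completes the proof. ∎

## B Proof of Theorem 1

The proof has three parts. We record two identities, prove validity for every input, and bound the output for Gaussian input.

### B.1 Preliminary

If two sets of columns cover $[d]$, the Gram matrix of any set of rows is dominated by the sum of the two corresponding Gram matrices. Thus $\mathsf S$ is subadditive over the two sets. The claimed bound is increasing in $d$. We may therefore assume that $d$ is prime, $k\le d\le n$ and $\ell\log n\le2d$. The running time follows from
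$$\dim\mathcal F=\binom{2d+\ell+1}{\ell+1}\le(9d/\ell)^{\ell+1}.$$

For a unit vector $v\in\mathbb R^{2d}$ write
$$z_i=\langle g_i,v\rangle,\qquad z_i^r=\langle g_i^r,v\rangle,\qquad \kappa_i=\sum_ag_{ia}^2v_a^2.$$
A uniform affine bijection sends any two distinct points to a uniform pair of distinct points. Put $\beta=b/d\ge1/(2k)$ and $\beta_2=b(b-1)/(d(d-1))\le\beta^2$. Then
$$\mathbf E_\pi z_i^r=\beta z_i,\qquad \mathbf E_\pi(z_i^r)^2=\beta_2z_i^2+(\beta-\beta_2)\kappa_i,\qquad \mathbf E_\pi z_i^0z_i^1=\frac{b^2(z_i^2-\kappa_i)}{d(d-1)}. \tag{B.1}$$
In particular, $\operatorname{Var}_\pi(z_i^r)\le\beta\kappa_i$. Throughout, $z_i^2$ denotes the square of $z_i$, and block superscripts are written as $0$, $1$ or $r$.

Next define
$$f_{g,0}=\langle g,x\rangle,\qquad f_{g,1}=\langle g,x\rangle\langle v,x\rangle^\ell/\sqrt{\ell!}.$$
Both lie in the range of $\Pi(g)$. Using adjointness and $\|\langle v,x\rangle^j\|^2=j!\,\|v\|^{2j}$, we get
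$$\langle f_{g,0},f_{h,0}\rangle=\langle g,h\rangle,\qquad \langle f_{g,1},f_{h,1}\rangle=\langle g,h\rangle\|v\|^{2\ell}+\ell\langle g,v\rangle\langle h,v\rangle\|v\|^{2\ell-2}. \tag{B.2}$$

### B.2 Validity for every input

Fix a unit vector $v$ and a map $\pi$. For $\epsilon\in\{0,1\}^q$ put $\varphi_i^\epsilon=\bigotimes_{r=1}^qf_{g_i^r,\epsilon_r}$. Then $\Pi_i\varphi_i^\epsilon=\varphi_i^\epsilon$. By (2.1), for every $w\in\mathbb R^n$,
$$\Big|\sum_{i\ne j}w_iw_j\langle g_i^0,g_j^0\rangle\langle\varphi_i^\epsilon,\varphi_j^\epsilon\rangle\Big|\le\lambda_\ell\sum_iw_i^2\|\varphi_i^\epsilon\|^2. \tag{B.3}$$
By (B.2),
$$\sum_\epsilon(-1)^{q-|\epsilon|}\langle\varphi_i^\epsilon,\varphi_j^\epsilon\rangle=\prod_{r=1}^q\ell z_i^rz_j^r,\qquad \sum_\epsilon\|\varphi_i^\epsilon\|^2\le\prod_{r=1}^q\big(2R+\ell(z_i^r)^2\big).$$

Let $A_\pi=\{i:|z_i^r|\ge\tau\text{ for all }1\le r\le q\}$. Given a vector $a$ supported on $A_\pi$, take $w_i=a_i/\prod_{r=1}^q(\sqrt\ell\,z_i^r)$ on $A_\pi$ and $w_i=0$ elsewhere. Summing (B.3) over $\epsilon$ gives
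$$\Big|\sum_{i\ne j}a_ia_j\langle g_i^0,g_j^0\rangle\Big|\le\lambda_\ell\Big(1+\frac{2R}{\ell\tau^2}\Big)^q\|a\|^2.$$
Adding the diagonal terms bounds the operator norm of the matrix with rows $(g_i^0)_{i\in A_\pi}$. In particular,
$$\sum_{i\in A_\pi}(z_i^0)^2\le M:=R+\lambda_\ell\Big(1+\frac{2R}{\ell\tau^2}\Big)^q. \tag{B.4}$$

Call $i$ *large* if $z_i^2\ge16k^2(\tau^2+\kappa_i)$. For such $i$ and each $r$, Chebyshev's inequality gives
$$\mathbf P_\pi\big(|z_i^r|<\beta|z_i|/2\big)\le\frac{4\kappa_i}{\beta z_i^2}\le\frac1{2k}.$$
Thus, with probability at least $1/2$, all $k$ blocks satisfy $|z_i^r|\ge|z_i|/(4k)\ge\tau$. Averaging (B.4) over $\pi$ yields
$$\sum_{i\text{ large}}z_i^2\le32k^2M.$$

For any $T$ of size $s$ we have $\sum_{i\in T}\kappa_i\le K$. So the indices of $T$ that are not large contribute at most $16k^2(s\tau^2+K)$. This proves $\mathsf S\le U_\ell$, at every level and for every $\tau>0$. The bound $\mathsf S\le sR/n$ is immediate.

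### B.3 Size of the output

Put
$$\Lambda=\omega_k\Big(1+\frac{d^k}{n\ell^{q}}\Big)^{1/2}\ge1,\qquad t=\omega_k^{1/k}\theta_k=\eta^{q/k}\Lambda^{1/k}.$$
Then $s\tau^2=160k^2nt$ and $160k^2/\tau^2=(\eta/\Lambda)^{1/k}$.

By (F2) and union bounds, with probability $1-O(n^{-2})$,
$$R\le2d+9\log n\le20d,\qquad K\le5s\log(e/\eta)+9\log n\lesssim knt+d. \tag{B.5}$$
The last step uses $\log(e/\eta)\le k\eta^{-1/k}$. Also $m_\ell\le n(4k\ell/d)^q\omega_k$, so Proposition 1 gives
$$\lambda_\ell\lesssim n(4k\ell/d)^q\Big(\omega_k+\sqrt{\omega_kd^k/(n\ell^q)}\Big)\lesssim n(4k\ell/d)^q\Lambda. \tag{B.6}$$

Let $L=40qd/\tau^2$. We distinguish three cases.

- **Case $\ell\le L$.** Here $1+2R/(\ell\tau^2)\le40kd/(\ell\tau^2)$. By (B.6), the last term in braces in (2.2) is at most $Cn\Lambda(160k^2/\tau^2)^q=Cnt$.
- **Case $1\le L<\ell$.** Use the level $j=\lfloor L\rfloor\ge L/2$. Then $(1+2R/(j\tau^2))^q\le(1+2/q)^q\le e^2$. Proposition 1 at level $j$ gives
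$$\lambda_j\lesssim m_j+d\lesssim n(160k^2/\tau^2)^q+kd\le nt+kd.$$
- **Case $L<1$.** Here $R\le\tau^2$, so $sR/n\le160k^2t$.

Together with (B.5), each case gives $U\lesssim k^4(t+d/n)$. ∎

## C Proof of Corollary 1

Let $\Gamma=\omega_2^{1/2}(1+d^2/(n\ell))^{1/4}$ and $s=\lfloor cn/\Gamma^2\rfloor$. If $s=0$, the universal bound $\Delta\le\sqrt n\lesssim\Gamma$ suffices.

Otherwise, run the algorithm of Theorem 1 with $k=2$. Check that $U\le1/4$ and $G^\top G\succeq(n/2)I$, and output $\sqrt n$ if either check fails. Since $U\lesssim d/n+\sqrt\eta\,\Gamma$, Theorem 1 and (F1) show that both checks pass with probability $1-O(n^{-2})$.

Suppose they pass. Let $z=Gv$, and let $T$ index its $s$ largest entries in absolute value. Then
$$\tfrac12\|z\|^2\le\|z_{T^c}\|^2\le\|z_{T^c}\|_\infty\|z\|_1\le\|z\|_1^2/s.$$
This certifies $\Delta\le\sqrt{2n/s}\lesssim\Gamma$. ∎

## D Proof of Theorem 2

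Put $D=d/\ell\ge\log n$ and $k_0=\min\{k\ge2:\ell D^k\ge n\}$. Since $\ell D=d\le n$,
$$\ell D^{k_0-1}\le n\le\ell D^{k_0}. \tag{D.1}$$
We output the smallest of the following certificates.

**Order one.** We have $\mathsf S\le\|G\|^2/n$, which is $O(\theta_1)$ by (F1).

**Orders $2\le k\le k_0$.** By (D.1), for large $n$,
$$k\le1+\frac{\log n}{\log\log n}\le\frac d2,\qquad \omega_k\le1+\log n,\qquad (9D)^{k-1}\le n^2.$$
So Theorem 1 certifies $C(\log n)^5(d/n+\theta_k)$ in time $n^{O(\ell)}$.

**Order infinity.** This is the small-set search of [15]. Let $\lambda_{\rm loc}$ be the largest norm of the off-diagonal part of the Gram matrix of $\ell+1$ rows. By (F1) and a union bound, $\lambda_{\rm loc}\lesssim\sqrt{d\ell\log n}\le d$ with probability $1-O(n^{-2})$.

If $s\le\ell+1$, then $n\mathsf S\le R+\lambda_{\rm loc}$. Otherwise, fix $T$ of size $s$ and a vector $a$ supported on $T$. Averaging over the subsets of $T$ of size $\ell+1$ gives
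$$\frac{(\ell+1)\ell}{s(s-1)}\sum_{i\ne j}a_ia_j\langle g_i,g_j\rangle\le\lambda_{\rm loc}\frac{\ell+1}{s}\|a\|^2.$$
In both cases,
$$\mathsf S\le\frac{R+\lambda_{\rm loc}(1+s/\ell)}n\lesssim\frac dn+\theta_\infty\sqrt{\log n}.$$

It remains to check that no other order is needed. For $k\ge k_0$, (D.1) gives
$$\theta_k\asymp\theta_\infty\Big(\frac{\ell}{\eta^2n}\Big)^{1/(2k)}.$$
The right side is monotone in $k$, so $\theta_k\gtrsim\min(\theta_{k_0},\theta_\infty)$. A union bound over the $O(\log n)$ certificates finishes the proof. ∎

## E Proof of low-degree lower bounds

### E.1 Preliminary

Let $h_j$ be the orthonormal Hermite polynomials, and write $\hat\mu_j=\int h_j\,d\mu$.

**Lemma 2.** Let $\mu$ be symmetric. Suppose $\hat\mu_{2j}=0$ for $1\le j<k$ and $|\hat\mu_{2j}|\le AB^j$ for $j\ge k$. Put
$$\alpha=2eB^2\ell/d,\qquad \zeta=A^2n\alpha^k/\ell.$$
If $\alpha\le1/2$ and $\zeta\le1/2$, then $\operatorname{Adv}_\ell(\mathbf P_\mu)^2\le1+4\zeta$.

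*Proof.* For a multi-index $\nu\in\mathbb N^d$, a row $g$ satisfies
$$\mathbf E[h_\nu(g)\mid u]=\hat\mu_{|\nu|}\sqrt{|\nu|!/\nu!}\;u^\nu.$$
Parseval's identity and the multinomial theorem now give the formula of [18, Lemma 6.4]:
$$\operatorname{Adv}_\ell(\mathbf P_\mu)^2=\sum_{a\in\mathbb N^n,\ |a|\le\ell}\mathbf E\langle u,u'\rangle^{|a|}\prod_{i=1}^n\hat\mu_{a_i}^2.$$
Here $u'$ is an independent copy of $u$. The term $a=0$ equals one.

Any other nonzero term has $r\ge1$ nonzero entries, all even and at least $2k$. Write $|a|=2J$, so that $kr\le J\le\ell$. For given $r$ and $J$ there are at most $2^Jn^r/r!$ such terms. Moreover,
$$\mathbf E\langle u,u'\rangle^{2J}\le(2J-1)!!/d^J\le(J/d)^J.$$
Their total is therefore at most
$$\frac{(A^2n)^r}{r!}\Big(\frac{2B^2\ell}d\Big)^J\Big(\frac J\ell\Big)^J\le\Big(\frac{A^2n}\ell\Big)^r\frac{J^r}{r!}\Big(\frac{2B^2\ell}d\Big)^J\le\Big(\frac{A^2n}\ell\Big)^r\alpha^J.$$
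We used $(J/\ell)^J\le(J/\ell)^r$ and $J^r/r!\le e^J$. Summing over $J\ge kr$ and then over $r\ge1$ gives at most $\sum_{r\ge1}2\zeta^r\le4\zeta$. ∎

### E.2 Proof of Theorem 3

Let $k=k_0$ be as in (D.1), and put $\tau^2=\gamma\theta/\eta$.

If $\tau<1$, take $\mu=\mathcal N(0,1)$. The advantage is one, and by (F2) we have $\mathsf S\ge n^{-1}\sum_{i\le s}g_{i1}^2\ge\eta/2\ge\gamma\theta/2$ with the stated probability.

Assume now that $\tau\ge1$. The inequalities $\theta\le\theta_{k-1}$, $\theta\le\theta_k$ and $\theta\le\theta_\infty$, together with (D.1), give
$$\eta\tau^{2k-2}\le\sqrt2\,\gamma^{k-1},\qquad \eta^2n\,\tau^{4k}\le2\gamma^{2k}\ell D^k,\qquad \tau^4\le\gamma^2D. \tag{E.1}$$

Let $Z\sim\mathcal N(0,1)$. We have $\sqrt{j!}\,h_j(\tau)=\mathbf E(\tau+\mathrm iZ)^j$ and $\mathbf E|Z|^r\le\sqrt{r!}$. Hence $|h_j(\pm\tau)|\le(\tau+1)^j\le(2\tau)^j$. By Cauchy–Schwarz and (F4), every polynomial $p$ of degree at most $2k-2$ satisfies
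$$|p(\pm\tau)|\le2(2\tau)^{2k-2}\|p\|_{L^2}\le2(6\tau)^{2k-2}\|p\|_{L^1}.$$

By the Hahn–Banach theorem, there is a function $f$ with $\|f\|_\infty\le2\eta(6\tau)^{2k-2}$ such that
$$\mathbf E[f(Z)p(Z)]=\frac\eta2\{p(\tau)+p(-\tau)\}$$
for all such $p$. After symmetrizing, $f$ is even. By (E.1), $\|f\|_\infty\le1$ when $\gamma$ is small. Define
$$\mu=(1-f)\,\mathcal N(0,1)+\frac\eta2(\delta_\tau+\delta_{-\tau}).$$
This is a symmetric probability measure, and $\hat\mu_{2j}=0$ for $1\le j<k$. For $j\ge k$,
$$|\hat\mu_{2j}|\le\|f\|_\infty+\eta(2\tau)^{2j}\le3\eta(36\tau^2)^j.$$

Apply Lemma 2 with $A=3\eta$ and $B=36\tau^2$. By (E.1), $\alpha\le C\gamma^2$ and $\zeta\le18(C\gamma^2)^k\lesssim\gamma^4$. This proves the bound on the advantage.

Finally, the number of rows with $|\langle g_i,u\rangle|=\tau$ is binomial with mean $s$. It is at least $s/2$ with probability at least $1-e^{-s/8}$. On that event, $\mathsf S\ge\eta\tau^2/2=\gamma\theta/2$. ∎

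### E.3 Proof of Theorem 4

The mean of $h_{2j}$ under $\mathcal N(0,a)$ is $(a-1)^j(2j-1)!!/\sqrt{(2j)!}$, whose absolute value is at most $|a-1|^j$. Since $\mu$ has variance one, $\hat\mu_2=0$ and $1\le a'\le1/\rho$. Thus, for $j\ge2$,
$$|\hat\mu_{2j}|\le1+\rho^{1-j}\le2\rho^{1-j}.$$
Apply Lemma 2 with $k=2$, $A=2\rho$ and $B=1/\rho$. Here $\alpha=2e\gamma d/n\le2e\gamma$ and $\zeta=16e^2\gamma$, which gives the claim. ∎

## F Proof of Theorem 5

### F.1 A sum-of-squares form of the certificate

A *pseudo-expectation* of degree $2\ell+2$ is a linear functional $\tilde{\mathbf E}$ on polynomials of at most that degree, such that $\tilde{\mathbf E}1=1$ and $\tilde{\mathbf E}p^2\ge0$. It satisfies an equation if it vanishes on all multiples of that equation within the degree bound. Pseudo-expectations obey the Cauchy–Schwarz inequality. In $O(n)$ variables, optimizing over them is a semidefinite program of size $n^{O(\ell)}$.

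**Lemma 3.** Let $d$ be prime with $\ell\log n\le d\le2n$, and suppose Assumption 1 holds. With probability $1-O(n^{-2})$, the following is true. Every pseudo-expectation of degree $2\ell+2$ in $y\in\mathbb R^n$ and $v\in\mathbb R^{2d}$ that satisfies $y_i^2=y_i$, $\sum_iy_i=s$ and $\|v\|^2=1$ has
$$F:=\tilde{\mathbf E}\sum_iy_i\langle g_i,v\rangle^2\lesssim d+n\,\omega_2^{1/2}\theta_2.$$

*Proof.* We may assume $\ell\le\lceil d^2/n\rceil$, since lowering $\ell$ to this value changes $\theta_2$ by at most a constant factor. Use the notation of Appendix B with $k=2$, and work on the event where (B.5) and Proposition 1 hold.

We have $\tilde{\mathbf E}[y_iz_i^2]\le R\,\tilde{\mathbf E}y_i$, so $F\le sR$. If $\eta<d^{-2}$, this is $O(n\sqrt\eta)$ and we are done. Assume $\eta\ge d^{-2}$.

The matrices $\lambda_\ell I\pm H_\pi$ are positive semidefinite. The coefficients of $y_i\varphi_i^\epsilon$ are polynomials of degree at most $\ell+1$ in $(y,v)$. So both inequalities in (B.3), with $w=y$, hold under $\tilde{\mathbf E}$. Subtract the case $\epsilon=0$ from the case $\epsilon=1$, use (B.2), divide by $\ell$ and add the diagonal terms. This gives
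$$\tilde{\mathbf E}\Big\|\sum_iy_iz_i^1g_i^0\Big\|^2\le(R+\lambda_\ell)\,\tilde{\mathbf E}\sum_iy_i(z_i^1)^2+\frac{2\lambda_\ell Rs}{\ell}. \tag{F.1}$$
By Cauchy–Schwarz and $\|v\|^2=1$, the left side is at least $(\tilde{\mathbf E}\sum_iy_iz_i^0z_i^1)^2$.

For each coordinate $a$, the numbers $\tilde{\mathbf E}[y_iv_a^2]$ lie in $[0,\tilde{\mathbf E}v_a^2]$ and sum to $s\,\tilde{\mathbf E}v_a^2$. Hence $\tilde{\mathbf E}\sum_iy_i\kappa_i\le K$.

Average (F.1) over $\pi$, using Jensen's inequality, (B.1) and $b^2/(d(d-1))\ge1/16$. We obtain
$$\frac{(F-K)_+^2}{256}\le(R+\lambda_\ell)(F+K)+\frac{2\lambda_\ell Rs}{\ell}.$$
Consequently,
$$F\lesssim K+R+\lambda_\ell+\sqrt{\lambda_\ell Rs/\ell}.$$
The terms $K$ and $R$ are controlled by (B.5). By (B.6), the last term is $O(n\sqrt{\eta\Lambda})=O(n\omega_2^{1/2}\theta_2)$. Finally,
$$\lambda_\ell\lesssim m_\ell+d\lesssim\frac{n\ell}d+d\lesssim\frac nd+d\le n\sqrt\eta+d.\qquad∎$$

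### F.2 The estimator

We use the filtering method introduced in [6], in its weighted form. Put $t=C(d/n+\omega_2^{1/2}\theta_2)$ and
$$\Sigma_w=\frac1n\sum_iw_iX_iX_i^\top.$$
Start from $w=(1,\dots,1)$ and repeat the following steps.

1. Maximize $\sum_iw_ia_i$, where $a_i=\tilde{\mathbf E}[y_i\langle X_i,u\rangle^2]\ge0$. The maximum is over pseudo-expectations of degree $2\ell+2$ in $y\in\mathbb R^n$ and $u\in\mathbb R^d$ that satisfy $y_i^2=y_i$, $\sum_iy_i=s$ and $u^\top\Sigma_wu=1$.
2. If the maximum is at most $4nt$, output $\Sigma_w$. Otherwise replace each positive $w_i$ by $w_i(1-a_i/a_{\max})$, where $a_{\max}=\max_{j:w_j>0}a_j$.

Each update sets a new weight to zero, so there are at most $n$ updates.

For the analysis, append independent Gaussian columns to $G$ to reach a prime dimension $d'\in[d,2d]$. Work on the event that Lemma 3 holds for the enlarged matrix with bound $nt$, and that $\|G^\top G/n-I\|\le\epsilon:=C\sqrt{d/n}$. This event has probability $1-O(n^{-2})$. Applying Lemma 3 to point masses gives $\mathsf S(G)\le t$.

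Let $O$ be the set of replaced indices. We prove by induction that
$$\sum_{i\notin O}(1-w_i)\le\sum_{i\in O}(1-w_i). \tag{F.2}$$
This holds at the start. Suppose it holds for the current weights. Relative to the original sample, we have then lost at most $s$ rows in $O$ and weight at most $s$ outside $O$. Every vector in $[0,1]^n$ with sum at most $s$ is a convex combination of indicators of sets of size at most $s$. Hence
$$\Sigma_w\succeq(1-\epsilon-2t)\Sigma\succeq\Sigma/2. \tag{F.3}$$

Define the linear function of $u$
$$v=\big(\Sigma^{1/2}u/\sqrt2,\ \ 0_{d'-d},\ \ (\Sigma_w-\Sigma/2)^{1/2}u,\ \ 0_{d'-d}\big)\in\mathbb R^{2d'}.$$
Then $\|v\|^2=u^\top\Sigma_wu$. For $i\notin O$, the inner product of $v$ with the $i$-th enlarged row is $\langle X_i,u\rangle/\sqrt2$. Lemma 3 therefore gives $\sum_{i\notin O}w_ia_i\le2nt$.

If the algorithm does not stop, then $\sum_{i\in O}w_ia_i>2nt$. The update thus removes more weight from $O$ than from its complement, which preserves (F.2).

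When the algorithm stops, take a set $T\supseteq O$ of size $s$. For every $u$ with $u^\top\Sigma_wu=1$, the point mass at $(\mathbf 1_T,u)$ is feasible in step 1. Hence
$$\frac1n\sum_{i\in O}w_iX_iX_i^\top\preceq4t\,\Sigma_w,$$
and so $(1-4t)\Sigma_w\preceq(1+\epsilon)\Sigma$. Together with (F.3) and $\epsilon+t\lesssim\delta$, this proves the theorem. ∎
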